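\documentclass{amsart}

\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\xdag}{x^\dagger}
\newcommand{\xad}{x_\alpha^\delta}
\newcommand{\yd}{y^\delta}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}

\title[On optimal index functions for $\ell^1$-regularization]{On optimal index functions for $\ell^1$-regularization in light of Rademacher type}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Convergence rates for $\ell^1$-regularization with non-sparse solutions are usually derived from variational inequalities, whose index function is found by splitting the index set. Flemming, Hofmann and Veseli\'c improved the first index function of this kind. We ask whether a further improvement is possible. If the data space has nontrivial Rademacher type, then after one renumbering of the basis their function is the smallest one for which their inequality holds, up to a factor depending only on the data space. This is true for every operator and every solution to which their theorem applies. It also characterizes nontrivial type: in every other space a logarithm can be lost, and never more. For the weaker variational inequalities used in later work, splitting can lose a power of the noise level even in Hilbert space. Moreover, we obtain minimax rates for the Ces\`aro operator equation without any monotonicity assumption on the solution.
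\end{abstract}

\maketitle

\section{Introduction}\label{s1}

Variational inequalities (cf.~\cite{HKPS07}) are the standard route to convergence rates for $\ell^1$-regularization when the solution has infinitely many nonzero components. The first result of this kind is due to Burger, Flemming and Hofmann \cite{BFH13}. Flemming, Hofmann and Veseli\'c \cite{FHV15} proved the same inequality with a smaller index function, which raises the H\"older exponent of the rate for the Ces\`aro operator and for denoising. In the present paper we determine how much room for improvement remains. The answer depends on the geometry of the data space.

All spaces are real. Let $\widetilde A:X\to Y$ be an injective bounded linear operator from an infinite dimensional separable Hilbert space $X$ into a Banach space $Y$. Given an orthonormal basis $\{u^{(k)}\}_{k\in\N}$ of $X$, define $A:\ell^1\to Y$ by $Ax:=\widetilde A\sum_k x_ku^{(k)}$. For $X=\ell^2$ we use the basis of unit sequences $e^{(k)}$. We write $\|\cdot\|_q$ for the $\ell^q$-norm, so that
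\begin{equation}\label{eq:M}
\|Ah\|_Y\le M\|h\|_2\quad\text{for all }h\in\ell^1,\qquad M:=\|\widetilde A\|.
\end{equation}
A solution $\xdag\in\ell^1\setminus\{0\}$ is to be recovered from data $\yd$ with $\|\yd-A\xdag\|_Y\le\delta$. The regularized solutions $\xad$ are the minimizers of
\[
\frac1p\|Ax-\yd\|_Y^p+\alpha\|x\|_1,\qquad x\in\ell^1,
\]
where $1<p<\infty$ and $\alpha>0$.

By an \emph{index function} we mean a continuous nondecreasing function $\varphi$ on $[0,\infty)$ with $\varphi(0)=0$ and $\varphi(t)>0$ for $t>0$. Concavity will not be needed. For $0<\beta\le1$ we consider the variational inequality
\begin{equation}\label{eq:vi}
\beta\|x-\xdag\|_1\le\|x\|_1-\|\xdag\|_1+\varphi(\|Ax-A\xdag\|_Y)\qquad\text{for all }x\in\ell^1.
\end{equation}
If $\alpha$ obeys the discrepancy principle $\tau_1\delta\le\|A\xad-\yd\|_Y\le\tau_2\delta$ with $1<\tau_1\le\tau_2$, then $\|\xad\|_1\le\|\xdag\|_1$, and \eqref{eq:vi} gives
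\begin{equation}\label{eq:rate}
\beta\|\xad-\xdag\|_1\le\varphi\bigl((1+\tau_2)\delta\bigr).
\end{equation}
If $\|\yd\|_Y\le\tau_1\delta$, one takes $\xad:=0$, and \eqref{eq:rate} remains true.

The results of \cite{BFH13,FHV15} require the range conditions
\begin{equation}\label{eq:range}
e^{(k)}=A^*f^{(k)}\quad\text{with }f^{(k)}\in Y^*,\qquad k\in\N.
\end{equation}
Under these conditions, \cite[Theorem~3.3]{FHV15} states that \eqref{eq:vi} holds with $\beta=1$ and
\begin{equation}\label{eq:phi2}
\varphi_2(t)=2\inf_{n\ge0}\Biggl(\sum_{k>n}|\xdag_k|+t\max_{a_k\in\{-1,0,1\}}\Bigl\|\sum_{k=1}^na_kf^{(k)}\Bigr\|\Biggr).
\end{equation}
We have admitted $n=0$, which changes nothing for small $t$. We also measure functionals on the closure of the range of $A$, since the rest of $Y$ does not enter \eqref{eq:vi}. For a permutation $\pi$ of $\N$, let $\varphi_2^\pi$ be the function \eqref{eq:phi2} for the renumbered basis $\{u^{(\pi(k))}\}_{k\in\N}$. Renumbering affects neither the method nor \eqref{eq:vi}, so every $\varphi_2^\pi$ is admissible in \eqref{eq:vi}.

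Our main result is that renumbering is the only possible improvement if $Y$ has nontrivial type. For a Hilbert space $Y$, for instance, there is a permutation $\pi$ with
\[
\varphi_2^\pi\le280\,\varphi
\]
for \emph{every} index function $\varphi$ that satisfies \eqref{eq:vi} with $\beta=1$. We show that no estimate of this kind holds in spaces without nontrivial type, nor for $\beta<1$, and we quantify the loss in both cases.

The closest earlier converse is due to Miller and Hohage \cite[Lemma~13 and Theorem~14]{MH21}. They characterize \eqref{eq:vi} with $\beta=1$ for power functions $\varphi$, using index sets adapted to $\xdag$. Their operators may be nonlinear, but must satisfy a two-sided estimate against a weighted $\ell^2$-norm. Here the linear operator and the function $\varphi$ are arbitrary. The papers \cite{FH15,FHV16,FG18} weaken and finally remove \eqref{eq:range} at the price of $\beta<1$. Their index functions are covered by our negative results.

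Throughout, $w_k:=|\xdag_k|$ and $w(S):=\sum_{k\in S}w_k$. For $S\subset\N$ we denote the complement by $S^c$ and the coordinate projection by $P_S$. We shall handle \eqref{eq:vi} through the truncated sum
\[
m(h):=\sum_{k=1}^\infty\min\{|h_k|,w_k\},\qquad h\in\ell^1.
\]

\begin{proposition}\label{pro:m}
The variational inequality \eqref{eq:vi} follows from
\begin{equation}\label{eq:suff}
2m(h)\le(1-\beta)\|h\|_1+\varphi(\|Ah\|_Y)\qquad\text{for all }h\in\ell^1,
\end{equation}
and it implies
\begin{equation}\label{eq:nec}
m(h)\le(1-\beta)\|h\|_1+\varphi(\|Ah\|_Y)\qquad\text{for all }h\in\ell^1.
\end{equation}
\end{proposition}

\begin{proof}
Looking at each component, we find
\[
\Delta(h):=\|h\|_1+\|\xdag\|_1-\|\xdag+h\|_1=2\sum_{k:\,h_k\xdag_k<0}\min\{|h_k|,w_k\}.
\]
Inequality \eqref{eq:vi} says that $\Delta(h)\le(1-\beta)\|h\|_1+\varphi(\|Ah\|_Y)$ for all $h$. Both claims follow from $\Delta\ge0$ and $\Delta(h)+\Delta(-h)=2m(h)$.
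\end{proof}

The next section places the known index functions in a common framework and constructs the permutation. The main theorem is proved in Section~\ref{s3}. Section~\ref{s4} deals with general Banach spaces and with $\beta<1$. Section~\ref{s5} gives an explicit optimal numbering and a minimax result for the Ces\`aro operator.

\section{Splitting functions and renumbering of the basis}\label{s2}

The proofs in \cite{BFH13,FH15,FHV15,FHV16,FG18} control finitely many components by the data and the others by the decay of $\xdag$. The following functions describe the best outcome of this procedure.

\begin{definition}\label{def:psi}
For $0\le\beta\le1$ and finite $S\subset\N$, let $\gamma_\beta(S)\in[0,\infty]$ be the infimum of all $\gamma\ge0$ with
\[
\|P_Sh\|_1\le\frac{1-\beta}2\|h\|_1+\gamma\|Ah\|_Y\qquad\text{for all }h\in\ell^1.
\]
The \emph{splitting function} $\psi_\beta$ is given by $\psi_\beta(0):=0$ and
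\[
\psi_\beta(t):=2\inf_{S\text{ finite}}\bigl(w(S^c)+t\,\gamma_\beta(S)\bigr),\qquad t>0.
\]
\end{definition}

Clearly $\psi_0\le\psi_\beta\le\psi_1$. Since $m(h)\le w(S^c)+\|P_Sh\|_1$, Proposition~\ref{pro:m} shows that \eqref{eq:vi} holds with $\varphi=\psi_\beta$.

By the Hahn--Banach theorem, $\gamma_1(\{k\})<\infty$ if and only if $e^{(k)}$ lies in the range of $A^*$. Under \eqref{eq:range} we have
\begin{equation}\label{eq:gamma1}
\gamma_1(S)=\max_{a_k\in\{-1,0,1\}}\Bigl\|\sum_{k\in S}a_kf^{(k)}\Bigr\|.
\end{equation}
Thus $\varphi_2^\pi$ arises from $\psi_1$ by restricting the infimum to the sets $\{\pi(1),\dots,\pi(n)\}$. The set function $\gamma_1$ is monotone and subadditive. Testing with the indicator of $S$ and using \eqref{eq:M} gives
\begin{equation}\label{eq:sqrt}
\gamma_1(S)\ge\sqrt{|S|}/M.
\end{equation}

\begin{remark}\label{rem:known}
Assumption~2.1 of \cite{FHV16}, which includes the setting of \cite{FH15}, and Condition~4 of \cite{FG18} both yield estimates
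\[
\|P_Sh\|_1\le c\,\|h-P_Sh\|_1+\gamma_n\|Ah\|_Y
\]
with $0\le c<1$ for certain sets $S$ with $n$ elements. This means $\gamma_\beta(S)\le\gamma_n/(1+c)$ for $\beta=(1-c)/(1+c)$. Hence all index functions obtained there are bounded below by $\psi_0$, however the constants and the index sets are chosen.
\end{remark}

The sets that nearly realize $\psi_1(t)$ need not be nested as $t$ varies. Nevertheless, one numbering serves all noise levels.

\begin{proposition}\label{pro:perm}
Under \eqref{eq:range} there is a permutation $\pi$ with $\psi_1\le\varphi_2^\pi\le10\,\psi_1$.
\end{proposition}

\begin{proof}
Only the second inequality needs proof. Put $g:=\psi_1/2$ and $W:=\|\xdag\|_1$. The function $g$ is nondecreasing and concave on $(0,\infty)$, and $g(t)/t$ is nonincreasing. Moreover, $g(t)\to0$ as $t\to0$ by \eqref{eq:range}, and $\min\{W,t/M\}\le g(t)\le W$ by \eqref{eq:sqrt}. So there are $t_0>t_1>\dots$ tending to zero with $g(t_j)=2^{-j}W$.

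Choose finite sets $S_j$ with $w(S_j^c)+t_j\gamma_1(S_j)\le2g(t_j)$. Let $n_j$ be the largest $n\ge0$ with $\gamma_1(\{1,\dots,n\})\le g(t_j)/t_j$. The finite sets
\[
U_j:=\{1,\dots,n_j\}\cup\bigcap_{i\ge j}S_i
\]
increase with $j$, and
\begin{equation}\label{eq:Uj}
w(U_j^c)+t_j\gamma_1(U_j)\le g(t_j)+t_j\gamma_1(S_j)+\sum_{i\ge j}w(S_i^c)\le5g(t_j).
\end{equation}
If $g(t_j)/t_j\to\infty$, then $n_j\to\infty$ and the $U_j$ exhaust $\N$. Otherwise $\gamma_1(U_j)$ is bounded by \eqref{eq:Uj}, and the $U_j$ are eventually constant by \eqref{eq:sqrt}. In both cases there is a permutation $\pi$ for which every $U_j$ has the form $\{\pi(1),\dots,\pi(n)\}$.

For $t_{j+1}\le t\le t_j$ we obtain $\varphi_2^\pi(t)\le10g(t_j)=20g(t_{j+1})\le10\psi_1(t)$. For $t\ge t_0$ we have $\varphi_2^\pi(t)\le2W=\psi_1(t)$.
\end{proof}

\section{Optimality of the improved index function}\label{s3}

A normed space has \emph{(Rademacher) type $r\in[1,2]$ with constant $T$} if
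\[
\E\Bigl\|\sum_i\sigma_iy_i\Bigr\|\le T\Bigl(\sum_i\|y_i\|^r\Bigr)^{1/r}
\]
for all finite families $(y_i)$, where the $\sigma_i$ are independent uniformly distributed signs. Every normed space has type $1$ with $T=1$. The type is \emph{nontrivial} if $r>1$. Hilbert spaces have type $2$ with $T=1$, and $L^q$ has type $\min\{q,2\}$ for $1<q<\infty$. The spaces $\ell^1$, $\ell^\infty$, $L^1(0,1)$ and $C[0,1]$ have no nontrivial type (cf.~\cite[Chapters~11 and~13]{DJT95}).

\begin{theorem}\label{thm:main}
Let $Y$ have type $r>1$ with constant $T$, and put
\[
C_Y:=2\Bigl(4T+5+\frac{2T+3}{2^{r-1}-1}\Bigr).
\]
Then every index function $\varphi$ satisfying \eqref{eq:vi} with $\beta=1$ obeys $\psi_1\le C_Y\varphi$. Under \eqref{eq:range} there is consequently a permutation $\pi$, independent of $\varphi$, such that
\[
\varphi_2^\pi(t)\le10\,C_Y\,\varphi(t)\qquad\text{for all }t>0.
\]
For a Hilbert space one can take $C_Y=28$.
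\end{theorem}

The difficulty is an exchange of quantifiers. Since $m(h)=\inf_S(w(S^c)+\|P_Sh\|_1)$, inequality \eqref{eq:nec} provides a good set $S$ for each single $h$ with $\|Ah\|_Y\le t$. We need one set that is good for all these $h$. We find it by the exhaustion argument behind the factorization theorems of Nikishin \cite{Nik70} and Maurey \cite{Mau74} (cf.~\cite[Section~III.H]{Woj91}). The version below keeps every bound proportional to $\varepsilon$ and has a free parameter $K$, which will be needed in Section~\ref{s4}.

\begin{lemma}\label{lem:select}
Let $\|\cdot\|_*$ be a norm on the vector space $\ell^1$ which has type $r\in[1,2]$ with constant $T$. Let $\varepsilon>0$ and suppose that $m(h)\le\varepsilon$ whenever $\|h\|_*\le1$. Then for every $K>1$ there is a set $E\subset\N$ with
\[
w(E)\le(2T+2)K\varepsilon
\]
such that all $h$ with $\|h\|_*\le1$ have the following properties.
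\begin{itemize}
\item[(i)] For $j\in\N$ and $I_j(h):=\{k\notin E:K^{j-1}w_k<|h_k|\le K^jw_k\}$,
\[
\sum_{k\in I_j(h)}|h_k|\le(2T+3)\,\varepsilon\,K^{-j(r-1)}.
\]
\item[(ii)] If $k\notin E$ and $0<w_k<|h_k|$, then $|h_k|\le(2T+3)\varepsilon$.
\end{itemize}
\end{lemma}

\begin{proof}
Call a finite set $B\subset\N$ \emph{bad} if there is a witness $h$ with
\[
\|h\|_*\le1,\qquad|h_k|>w_k/K\ \text{ for }k\in B,\qquad m(P_Bh)>(2T+3)\varepsilon\|h\|_*^r.
\]
Let $B_1,\dots,B_n$ be disjoint bad sets with witnesses $h^{(i)}$, and put $m_i:=m(P_{B_i}h^{(i)})$. We claim that
\begin{equation}\label{eq:claim}
\sum_im_i\le(2T+2)\varepsilon.
\end{equation}
Suppose not. Since each $m_i\le\varepsilon$, we may discard sets until
\[
(2T+2)\varepsilon<\sum_im_i\le(2T+3)\varepsilon.
\]
Then $\sum_i\|h^{(i)}\|_*^r\le1$, so $h:=\sum_i\sigma_ih^{(i)}$ satisfies $\E\|h\|_*\le T$. As $m(\lambda x)\le\lambda m(x)$ for $\lambda\ge1$, the hypothesis gives $m(h)\le\varepsilon(1+\|h\|_*)$. Hence
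\[
\E\,m(h)\le(T+1)\varepsilon.
\]
On the other hand, fix $k\in B_i$ and all signs except $\sigma_i$. At least one value of $\sigma_i$ gives $|h_k|\ge|h^{(i)}_k|$. Since the $B_i$ are disjoint, it follows that
\[
\E\,m(h)\ge\frac12\sum_im_i>(T+1)\varepsilon.
\]
This contradiction proves \eqref{eq:claim}.

Let $E$ be the union of a maximal family of disjoint bad sets. A bad set $B$ with witness $h$ satisfies $w(B)\le K\,m(P_Bh)$, so \eqref{eq:claim} gives the bound for $w(E)$. Bad sets are nonempty, and by maximality none is contained in $E^c$. Therefore
\begin{equation}\label{eq:good}
\sum_{k\notin E,\ |h_k|>w_k/K}\min\{|h_k|,w_k\}\le(2T+3)\varepsilon\|h\|_*^r\qquad\text{whenever }\|h\|_*\le1.
\end{equation}
Applying \eqref{eq:good} to $K^{-j}h$ and keeping only the terms with $k\in I_j(h)$ gives (i). For (ii), apply it to $\lambda h$ with $\lambda:=w_k/|h_k|<1$. This yields $w_k\le(2T+3)\varepsilon\lambda$, which is the assertion.
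\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $t>0$. By \eqref{eq:nec}, Lemma~\ref{lem:select} applies with
\[
\|h\|_*:=\|Ah\|_Y/t,\qquad\varepsilon:=\varphi(t),\qquad K:=2.
\]
Let $S$ be a finite subset of $(\supp\xdag)\setminus E$, and let $\|h\|_*\le1$. The indices with $|h_k|\le w_k$ contribute at most $m(h)\le\varepsilon$ to $\|P_Sh\|_1$. Every other index in $S$ belongs to some $I_j(h)$. Summing (i) over $j$, we obtain
\[
t\,\gamma_1(S)\le\Bigl(1+\frac{2T+3}{2^{r-1}-1}\Bigr)\varepsilon.
\]
As $S$ exhausts $(\supp\xdag)\setminus E$, the number $w(S^c)$ tends to $w(E)\le(4T+4)\varepsilon$. Thus $\psi_1(t)\le C_Y\varphi(t)$. Proposition~\ref{pro:perm} completes the proof.
\end{proof}

\begin{remark}
Suppose that $A$ has dense range and satisfies \eqref{eq:range}. The linear method $\yd\mapsto\sum_{k\in S}\langle f^{(k)},\yd\rangle e^{(k)}$ has worst-case error $w(S^c)+\delta\gamma_1(S)$ at $\xdag$. So in spaces of nontrivial type, every rate that can be proved for $\ell^1$-regularization from \eqref{eq:vi} with $\beta=1$ is also attained by a truncated series. The truncation set, however, depends on $\xdag$.
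\end{remark}

\section{Logarithmic and power-type losses}\label{s4}

We now drop the two hypotheses of Theorem~\ref{thm:main}. We first bound what splitting can lose and then show that such losses occur.

\begin{theorem}\label{thm:upper}
Let $Y$ be an arbitrary Banach space, and let \eqref{eq:vi} hold with an index function $\varphi$.
\begin{itemize}
\item[(a)] If $\beta=1$, then $\psi_1(t)\le108\,\varphi\bigl(t\log(1/t)\bigr)$ for all sufficiently small $t>0$.
\item[(b)] If $\frac{47}{48}\le\beta<1$, then $\psi_{1/2}(t)=O\bigl(t^{-192(1-\beta)}\varphi(t)\bigr)$ as $t\to0$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\beta\ge1/2$, $s>0$, $J\in\N$ and $R:=\max\{3,7M\varphi(s)/s\}$. We construct a finite set $S$ such that
\begin{align}
w(S^c)&\le(8R^{2/J}+2)\,\varphi(s),\label{eq:S1}\\
\|P_Sh\|_1&\le12J\Bigl((1-\beta)\|h\|_1+\frac{\varphi(s)}s\|Ah\|_Y\Bigr)\qquad\text{for all }h\in\ell^1.\label{eq:S2}
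\end{align}
Put $\varepsilon:=2\varphi(s)$ and
\[
\|h\|_*:=\max\bigl\{2(1-\beta)\|h\|_1/\varepsilon,\ \|Ah\|_Y/s\bigr\}.
\]
By \eqref{eq:nec}, Lemma~\ref{lem:select} applies with $r=T=1$ and $K:=R^{2/J}$. It gives a set $E$ with $w(E)\le4K\varepsilon$.

The bounds in (i) are no longer summable, so we limit the number of relevant sets $I_j(h)$ by means of \eqref{eq:M}. Let
\[
\theta:=\min\{\varepsilon,s^2/(2M^2\varepsilon)\},\qquad F:=\{k:w_k\le\theta\}.
\]
Then $w(F)\le\varepsilon$. Otherwise there would be a finite $F'\subset F$ with $\varepsilon<w(F')\le2\varepsilon$. The element $h:=P_{F'}\xdag$ would satisfy $m(h)=\|h\|_1=w(F')$ and $\|Ah\|_Y^2\le2M^2\theta\varepsilon\le s^2$. By \eqref{eq:nec} we would get $\beta w(F')\le\varepsilon/2$, which is impossible for $\beta\ge1/2$.

The set $S:=(E\cup F)^c$ is finite and satisfies \eqref{eq:S1}. Let $\|h\|_*\le1$. If $k\in S$ and $|h_k|>w_k$, then (ii) gives
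\[
\frac{|h_k|}{w_k}\le\frac{5\varepsilon}\theta=\max\Bigl\{5,\frac{40M^2\varphi(s)^2}{s^2}\Bigr\}\le R^2=K^J.
\]
So $k$ belongs to one of $I_1(h),\dots,I_J(h)$. Hence $\|P_Sh\|_1\le m(h)+5J\varepsilon\le6J\varepsilon$, and \eqref{eq:S2} follows by homogeneity.

For (a), take $s:=t\log(1/t)$ and $J:=\lceil2\log_2R\rceil$, so that $R^{2/J}\le2$. Since $R=O(1/t)$, we have $J\le3\log(1/t)$ for small $t$. Thus
\[
\psi_1(t)\le2\,(18+12Jt/s)\,\varphi(s)\le108\,\varphi(s).
\]
For (b), take $s:=t$ and $J:=\lfloor1/(48(1-\beta))\rfloor\ge1$. Then $12J(1-\beta)\le1/4$, so \eqref{eq:S2} gives $t\gamma_{1/2}(S)\le12J\varphi(t)$. The claim follows from \eqref{eq:S1}, because $2/J\le192(1-\beta)$ and $R=O(1/t)$.
\end{proof}

Our two counterexamples rest on the classical gap between weak and strong type $(1,1)$ estimates. We use Burkholder's inequality \cite{Bur79}: if $f_0,\dots,f_n$ is a real martingale and $g=v_0f_0+\sum_{l=1}^nv_l(f_l-f_{l-1})$ with $v_l\in\{-1,1\}$, then $\lambda\,\mathbb P(|g|>\lambda)\le2\,\E|f_n|$ for all $\lambda>0$.

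\begin{lemma}\label{lem:H}
For every $j\in\N$ there is a symmetric orthogonal matrix $H_j$ of order $n=2^j$ with the following properties.
\begin{itemize}
\item[(i)] All columns of $H_j$ have the same $\ell^1$-norm $\Lambda_j$, and $\Lambda_j\ge j/2$.
\item[(ii)] If $S\subset\{1,\dots,n\}$ and $|S|\ge\frac34n$, then $\|P_SH_je^{(i)}\|_1\ge\frac34\Lambda_j$ for some $i$.
\item[(iii)] For all $a\in\R^n$, $W>0$ and $z\ge0$,
\[
\sum_{k=1}^n\min\bigl\{|[H_ja]_k|,W/n\bigr\}\le We^{-z}+2z\|a\|_1.
\]
\end{itemize}
\end{lemma}

\begin{proof}
For $0\le l\le j$, let $G_l$ be the averaging projection associated with the partition of $\{1,\dots,n\}$ into consecutive blocks of length $2^l$. Put
\[
H_j:=(-1)^jG_j+\sum_{l=0}^{j-1}(-1)^l(G_l-G_{l+1})=I+2\sum_{l=1}^j(-1)^lG_l.
\]
The operators $G_j$ and $G_l-G_{l+1}$ are mutually orthogonal projections with sum $I$. Hence $H_j$ is symmetric and orthogonal.

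The diagonal entries of $H_j$ coincide. If the smallest block containing two distinct indices $k,i$ has length $2^d$, then the corresponding entry is $2\sum_{l=d}^j(-1/2)^l$, whose modulus is at least $2^{-d}$. For fixed $i$ and $1\le d\le j$ there are $2^{d-1}$ such indices $k$. This proves (i). By symmetry of $H_j$, the mean of $\|P_SH_je^{(i)}\|_1$ over $i$ is $\Lambda_j|S|/n$, which proves (ii).

Burkholder's inequality for the martingale $G_ja,\dots,G_0a$ shows that
\[
N(\lambda):=\bigl|\{k:|[H_ja]_k|>\lambda\}\bigr|\le\min\{n,2\|a\|_1/\lambda\}.
\]
The sum in (iii) equals $\int_0^{W/n}N(\lambda)\,d\lambda$. Splitting the integral at $We^{-z}/n$ gives the stated bound.
\end{proof}

In the rest of this section, $c$ and $C$ denote positive constants independent of $t$ and $h$.

\begin{theorem}\label{thm:log}
Let $Y$ have no nontrivial type. Then there is a compact injective operator $\widetilde A:\ell^2\to Y$ satisfying \eqref{eq:range} with the following property. For every $\mu>0$ there is a solution with $\xdag_k\asymp k^{-\mu-1}$ such that \eqref{eq:vi} holds with $\beta=1$ and $\varphi(t)=Ct^{\frac\mu{\mu+1}}$, whereas
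\[
\psi_1(t)\ge\psi_0(t)\ge c\,\bigl(t\log(1/t)\bigr)^{\frac\mu{\mu+1}}\qquad\text{for small }t>0.
\]
\end{theorem}

\begin{proof}
By Pisier's theorem (\cite{Pis73}, cf.~\cite[Chapter~13]{DJT95}), a Banach space without nontrivial type contains a $2$-isomorphic copy of $(\R^n,\|\cdot\|_1)$ for every $n$. This applies to each closed subspace of finite codimension in $Y$, since adding a finite dimensional space preserves type.

We use Mazur's construction of basic sequences to choose linear maps $Q_j:\R^{2^j}\to Y$ with $\|a\|_1\le\|Q_ja\|_Y\le2\|a\|_1$. Once $Q_1,\dots,Q_j$ are chosen, take finitely many functionals of norm one whose maximal modulus is at least $\|y\|_Y/2$ at every $y$ in the sum of their ranges. Place the ranges of all later maps in the kernels of these functionals. Then the partial sums of a convergent series $y=\sum_iQ_ia^{(i)}$ have norm at most $2\|y\|_Y$. Consequently $\|a^{(j)}\|_1\le4\|y\|_Y$ for all $j$.

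Split $\N$ into consecutive blocks $B_j$ with $|B_j|=2^j$, and write $h^{(j)}$ for the part of $h$ on $B_j$. Define
\[
\widetilde Ah:=\sum_{j=1}^\infty2^{-j}Q_jH_jh^{(j)},\qquad\xdag_k:=2^{-(\mu+1)j}\ \text{ for }k\in B_j.
\]
The $j$th summand has operator norm at most $2^{1-j/2}$ on $\ell^2$, so $\widetilde A$ is compact. Moreover,
\begin{equation}\label{eq:block}
\|H_jh^{(j)}\|_1\le2^{j+2}\|\widetilde Ah\|_Y,
\end{equation}
which gives injectivity and \eqref{eq:range}.

To verify \eqref{eq:vi}, let $t:=\|Ah\|_Y\in(0,1]$. Choose the integer $n\ge0$ with $2^{-(\mu+1)(n+1)}<t\le2^{-(\mu+1)n}$. We apply Lemma~\ref{lem:H}\,(iii) with $a=H_jh^{(j)}$, $W=2^{-\mu j}$ and $z=(\mu+1)\max\{n-j,0\}$. Since $H_j^2=I$, estimate \eqref{eq:block} yields
\begin{align*}
m(h)&\le\sum_{j\le n}\Bigl(2^{-\mu j}2^{-(\mu+1)(n-j)}+(\mu+1)(n-j)2^{j+3}t\Bigr)+\sum_{j>n}2^{-\mu j}\\
&\le C\,2^{-\mu n}\le C\,t^{\frac\mu{\mu+1}}.
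\end{align*}
For $t>1$ the final bound follows from $m(h)\le\|\xdag\|_1$. Hence \eqref{eq:suff} holds.

For the lower bound, let $S$ be finite and $j\in\N$. If $|S\cap B_j|<\frac342^j$, then $w(S^c)\ge2^{-\mu j}/4$. Otherwise Lemma~\ref{lem:H}\,(ii) provides $h=H_je^{(i)}$, placed on $B_j$, with
\[
\|P_Sh\|_1-\tfrac12\|h\|_1\ge\Lambda_j/4\ge j/8,\qquad\|Ah\|_Y\le2^{1-j}.
\]
In that case $\gamma_0(S)\ge j2^j/16$. Therefore
\[
\psi_0(t)\ge\min\{2^{-\mu j}/2,\ j2^jt/8\}\qquad\text{for all }j\in\N.
\]
Take the smallest $j$ with $j2^{(\mu+1)j}\ge1/t$. For small $t$ we have $j\ge c\log(1/t)$ and $2^{-(\mu+1)j}\ge c\,jt$. Since $\psi_0(t)\ge2^{-\mu j}/8$, the claim follows.
\end{proof}

For $\beta<1$ the loss can be much larger, even for the best data spaces.

\begin{theorem}\label{thm:power}
Let $0<\beta<1$, $\nu>1/2$ and $0<\mu\le(1-\beta)/(64\nu)$. There are an injective bounded operator $\widetilde A:\ell^2\to\ell^2$ satisfying \eqref{eq:range} and a solution with $\xdag_k=O(k^{-\mu-1})$ such that \eqref{eq:vi} holds with
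\[
\varphi(t)=C\,t^{\frac\mu{\mu+1/2}},\qquad\text{whereas}\qquad\psi_0(t)\ge c\,t^{\frac\mu{\mu+\nu}}\quad\text{for }0<t\le1.
\]
\end{theorem}

\begin{proof}
Split $\N$ into consecutive blocks $U_1,V_1,U_2,V_2,\dots$ with $|U_j|=|V_j|=2^j$. Let $u^{(j)}$ and $v^{(j)}$ now denote the parts of $h$ on $U_j$ and $V_j$. Define $\widetilde A$ blockwise by
\[
(u^{(j)},v^{(j)})\mapsto\bigl(2^{-\nu j}u^{(j)},\ v^{(j)}-b^{(j)}\bigr),\qquad b^{(j)}:=\frac4{\Lambda_j}H_ju^{(j)}.
\]
These finite matrices are uniformly bounded and invertible. So $\widetilde A$ is bounded and injective, and it satisfies \eqref{eq:range}. Put $\xdag_k:=0$ on $U_j$ and $\xdag_k:=2^{-(\mu+1)j}$ on $V_j$.

Let $t:=\|Ah\|_2$. We have $m(h)=\sum_jm_j(v^{(j)})$, where $m_j(v):=\sum_k\min\{|v_k|,2^{-(\mu+1)j}\}$ is subadditive. The Cauchy--Schwarz inequality gives
\begin{align*}
m_j(v^{(j)}-b^{(j)})&\le\min\{2^{-\mu j},2^{j/2}t\},\\
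m_j(b^{(j)})&\le\|b^{(j)}\|_1\le4\|u^{(j)}\|_1\le4\cdot2^{(2\nu+1)j/2}t.
\end{align*}
We also apply Lemma~\ref{lem:H}\,(iii) with $a=4u^{(j)}/\Lambda_j$, $W=2^{-\mu j}$ and $z=(1-\beta)j/32$. Since $z\ge2\mu\nu j$ and $\Lambda_j\ge j/2$, this gives
\[
m_j(b^{(j)})\le2^{-\mu(2\nu+1)j}+\frac{1-\beta}2\|u^{(j)}\|_1.
\]
With $\rho:=2^{2\nu+1}$ the three estimates combine to
\[
m(h)\le\frac{1-\beta}2\|h\|_1+\sum_{j=1}^\infty\min\{2^{-\mu j},2^{j/2}t\}+4\sum_{j=1}^\infty\min\{\rho^{-\mu j},\rho^{j/2}t\}.
\]
Each series splits into two geometric series at the point where the entries of the minimum agree, and is therefore at most $Ct^{\mu/(\mu+1/2)}$. Thus \eqref{eq:suff} holds.

Now let $S$ be finite and $j\in\N$. If $|S\cap V_j|<\frac342^j$, then $w(S^c)\ge2^{-\mu j}/4$. Otherwise choose $i$ by Lemma~\ref{lem:H}\,(ii). Let $h$ have the parts $u^{(j)}=e^{(i)}$ and $v^{(j)}=4H_je^{(i)}/\Lambda_j$, and let it vanish elsewhere. Then
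\[
\|h\|_1=5,\qquad\|P_Sh\|_1\ge3,\qquad\|Ah\|_2=2^{-\nu j},
\]
so $\gamma_0(S)\ge2^{\nu j}/2$. Hence $\psi_0(t)\ge\min\{2^{-\mu j}/2,\ 2^{\nu j}t\}$ for all $j$. It remains to take the smallest $j\in\N$ with $2^{(\mu+\nu)j}\ge1/t$.
\end{proof}

\begin{remark}\label{rem:cases}
The comparison of splitting functions with arbitrary index functions in \eqref{eq:vi} falls into three cases.
\begin{itemize}
\item[(a)] \textbf{$\beta=1$, nontrivial type.} Only a constant factor is lost (Theorem~\ref{thm:main}).
\item[(b)] \textbf{$\beta=1$, no nontrivial type.} At worst $t$ has to be replaced by $t\log(1/t)$, and this happens in every such space (Theorems~\ref{thm:upper} and~\ref{thm:log}). Thus $Y$ has nontrivial type \emph{if and only if}, for all operators satisfying \eqref{eq:range} and all solutions, some $\varphi_2^\pi$ is of optimal order.
\item[(c)] \textbf{$\beta<1$.} A power of $t$ can be lost. Theorem~\ref{thm:power} with $\nu=1$ and $\mu=(1-\beta)/64$ gives a gap of at least $(1-\beta)/128$ between the H\"older exponents. By Theorem~\ref{thm:upper} the gap is at most $192(1-\beta)$ for $\beta\ge47/48$. The worst gap therefore has exact order $1-\beta$ as $\beta\to1$. We claim no upper bound for smaller $\beta$.
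\end{itemize}
Case (c) affects the actual rates. In Theorem~\ref{thm:power}, estimate \eqref{eq:rate} gives the error $O(\delta^{\mu/(\mu+1/2)})$, which is the rate found in \cite[Section~5]{FHV15} for denoising in $\ell^2$. By Remark~\ref{rem:known}, the index functions of \cite{BFH13,FHV15,FHV16,FG18} give at best the exponent $\mu/(\mu+\nu)$. The ratio of these exponents is unbounded as $\nu\to\infty$.
\end{remark}

\section{The special case of the Ces\`aro operator}\label{s5}

Theorem~\ref{thm:main} concerns the best possible variational inequality, and its permutation is not explicit. For the Ces\`aro operator
\[
[\widetilde Ax]_n=\frac1n\sum_{k=1}^nx_k,\qquad X=Y=\ell^2,
\]
we can name optimal index sets and prove a lower bound for all reconstruction methods. Here \eqref{eq:range} holds with $f^{(k)}=ke^{(k)}-(k-1)e^{(k-1)}$, where $e^{(0)}:=0$ (cf.~\cite[Section~3]{FHV15}). For $\lambda>0$ put
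\[
S_\lambda:=\{k:w_k>\lambda k^2\},\qquad q_\lambda:=\sum_{k\in S_\lambda}k^2,\qquad\chi(t):=\inf_{\lambda>0}\bigl(w(S_\lambda^c)+t\sqrt{q_\lambda}\bigr).
\]
The sets $S_\lambda$ correspond to ordering the support of $\xdag$ by decreasing values of $|\xdag_k|/k^2$. They are the threshold sets used in \cite{MH21} for the weights $1/k$. The converse theorem of that paper does not apply, because $\|Ae^{(k)}\|_2\ge k^{-1/2}$ and $\|A(e^{(k)}-e^{(k+1)})\|_2=1/k$ rule out equivalence to a weighted $\ell^2$-norm.

\begin{proposition}\label{pro:cesaro}
For the Ces\`aro operator and every $\xdag$ we have $\chi\le\psi_1\le4\chi$. Moreover, let $w_0:=0$ and
\[
\mathcal M:=\{x\in\ell^1:|x_k|\le w_k+w_{k-1}\text{ for all }k\in\N\}.
\]
For every exact solution in $\mathcal M$, $\ell^1$-regularization with the discrepancy principle has $\ell^1$-error at most $9(1+\tau_2)\chi(\delta)$. Every reconstruction method has worst-case error at least $\chi(\delta)$ on $\mathcal M$.
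\end{proposition}

\begin{proof}
Formula \eqref{eq:gamma1} and the triangle inequality give $\gamma_1(S)\le2(\sum_{k\in S}k^2)^{1/2}$, so $\psi_1\le4\chi$. For $x\in\mathcal M$ and $S:=S_\lambda\cup(S_\lambda+1)$ we have
\[
\sum_{k\notin S}|x_k|\le2w(S_\lambda^c),\qquad\sum_{k\in S}k^2\le5q_\lambda.
\]
Hence the function $\psi_1$ belonging to $x$ is at most $4\sqrt5\,\chi\le9\chi$. The error estimate follows from \eqref{eq:rate}.

For the lower bounds, fix $t>0$. We first find numbers $0\le b_k\le w_k$ with
\begin{equation}\label{eq:b}
\sum_k\frac{b_k^2}{k^2}\le t^2,\qquad b:=\sum_kb_k\ge\frac{\chi(t)}2.
\end{equation}
If $\sum_kw_k^2/k^2\le t^2$, take $b_k:=w_k$ and note that $\chi(t)\le\|\xdag\|_1$. Otherwise, by continuity, there is $\lambda>0$ such that $b_k:=\min\{w_k,\lambda k^2\}$ satisfies $\sum_kb_k^2/k^2=t^2$. Then $b=w(S_\lambda^c)+\lambda q_\lambda$ and $t^2\le\lambda b$. Thus $t\sqrt{q_\lambda}\le\sqrt{\lambda q_\lambda b}\le b$, and $\chi(t)\le2b$.

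Put $b_0:=0$ and $h_k:=(-1)^k(b_k+b_{k-1})$. The partial sums telescope, so $[Ah]_n=(-1)^nb_n/n$. By \eqref{eq:b},
\[
\pm h\in\mathcal M,\qquad\|Ah\|_2\le t,\qquad\|h\|_1=2b\ge\chi(t),\qquad m(h)\ge b.
\]
In particular, $\psi_1(t)\ge2m(h)\ge\chi(t)$. For $t=\delta$, the data $\yd=0$ are admissible for both solutions $h$ and $-h$. Any method therefore has error at least $\|h\|_1\ge\chi(\delta)$ for one of them.
\end{proof}

\begin{example}[the numbering matters]
Let $\xdag_k=1/k$ if $k$ is a power of two, and $\xdag_k=k^{-3}$ otherwise.

In the natural numbering, the tail in \eqref{eq:phi2} has order $1/n$, and the maximum has order $n^{3/2}$ by the computation in \cite[Section~3]{FHV15}. This gives $\varphi_2(t)\asymp t^{2/5}$ as $t\to0$.

If the components are ordered by size and kept down to a small level $s$, the tail has order $s^{2/3}$. The constant $\gamma_1$ has order $1/s$, because $\max S\le\gamma_1(S)\le2(\sum_{k\in S}k^2)^{1/2}$. The result is again $t^{2/5}$.

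In contrast, $w(S_\lambda^c)\asymp\lambda^{1/3}$ and $q_\lambda\asymp\lambda^{-2/3}$ for small $\lambda$, so $\chi(t)\asymp t^{1/2}$. Hence
\[
\|\xad-\xdag\|_1=O(\delta^{1/2})\qquad\text{as }\delta\to0,
\]
and this is the minimax rate on $\mathcal M$.
\end{example}

\end{document}
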